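# A short proof of monotonicity along McCartin's quadratic interpolant

Claude

*Autonomous unpublished manuscript*

**Abstract**

McCartin's model-trust region algorithm selects its step on a quadratic curve joining the current point to the Newton point. His main theorem states that, for a nonzero gradient and a symmetric positive definite model Hessian, the step length increases and the quadratic model decreases along this curve. A short proof is given in which both rates of change are written as sums of squared norms with positive weights. No auxiliary inequality is used, and no polynomial roots need to be located.

*Keywords:* Model-trust region algorithms; Quadratic interpolant; Sums of squares

## 1. Introduction

This paper concerns the justification of a step selection rule for unconstrained optimization and nonlinear equations. Many model-trust region algorithms follow an inexpensive path from the current point toward the Newton point and stop at the boundary of the trust region. Powell's dogleg [7] and the double dogleg of Dennis and Mei [1] use polygonal paths. McCartin [5] proposed a quadratic path instead. Related quadratic curves have since been used for curve searches by Donnini, Lapucci and Mansueto [3].

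The main result of [5], its Theorem 5, is that the quadratic path moves steadily away from the current point while steadily lowering the model. The gradient is assumed nonzero and the model Hessian symmetric positive definite. The proof given there, which is the only one known to us, has three stages. First, an inequality among three norms of the gradient is deduced from a matrix theorem in [4]. This inequality is then used to bound a parameter of the curve. Finally, the roots of a quadratic and of a cubic are excluded from $(0,1)$ by examining endpoint signs and products of roots. The first stage can be replaced by the Cauchy–Schwarz inequality, but that leaves the other two in place.

The present proof dispenses with all three stages. We differentiate along the path, as is done in [5] and in the textbook treatment of the dogleg [6, Chapter 4]. The new observation is that both derivatives have an evident sign once they are expressed in terms of the gradient and the leading coefficient of the curve. Below, we fix the setting, recall the interpolant, prove the theorem, and illustrate the resulting formulas on a standard example. The proof relies on no cited result.

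## 2. Model-trust region algorithms

Let $x_c\in\mathbb{R}^n$ be the current iterate in the minimization of $f$, with function value $f_c$, gradient $g$ and model Hessian $H$. We assume throughout that $g\neq0$ and that $H$ is symmetric positive definite (SPD). This is the setting of [5], whose interpolant is undefined when $g=0$. We write $\|v\|:=\sqrt{v^{\mathrm T}v}$ and $\|v\|_H:=\sqrt{v^{\mathrm T}Hv}$.

The local quadratic model of $f(x_c+s)$ is

$$m(s):=f_c+g^{\mathrm T}s+\tfrac12 s^{\mathrm T}Hs. \tag{1}$$

Its minimizer is the Newton step $s_N$, defined by

$$Hs_N=-g, \tag{2}$$

and $x_N:=x_c+s_N$ is the Newton point. Given a trust radius $\delta_c>0$, the algorithm tries the step $s_N$ if $\|s_N\|\leqslant\delta_c$. Otherwise, it tries a step of length $\delta_c$ on a prescribed path from $0$ to $s_N$. General background may be found in [2].

## 3. The quadratic interpolant

The path prescribed in [5, Eqs. (13), (14)] is

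$$\sigma(\eta):=(\eta-1)\left[(\eta-1)s_N+\eta\beta g\right],\quad 0\leqslant\eta\leqslant1, \tag{3}$$

where

$$\beta:=\sqrt{\frac{-2g^{\mathrm T}s_N}{g^{\mathrm T}Hg}}. \tag{4}$$

Here $\beta>0$, because $-g^{\mathrm T}s_N=\|s_N\|_H^2>0$. Putting

$$t:=1-\eta,\qquad w:=s_N+\beta g, \tag{5}$$

we may write the path and its velocity as

$$p(t):=\sigma(1-t)=t^2w-t\beta g,\qquad p'(t)=2tw-\beta g. \tag{6}$$

As $t$ runs from $0$ to $1$, the point $x_c+p(t)$ travels from $x_c$ to $x_N$.

## 4. Mathematical properties

We now prove Theorem 5 of [5], with strict monotonicity in both parts.

**Theorem 1** (McCartin). *Let $g\neq0$, let $H$ be SPD, and let $\sigma$ and $\beta$ be given by Eqs.* (3) *and* (4). *As $\eta$ decreases from $1$ to $0$:*

(i) *the distance from $x_c$, $\|\sigma(\eta)\|$, strictly increases;*

(ii) *the model value, $m(\sigma(\eta))$, strictly decreases.*

**Proof.** Eq. (4) says that $\beta^2g^{\mathrm T}Hg=-2g^{\mathrm T}s_N$. Since $Hs_N=-g$ and $w=s_N+\beta g$, it follows that

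$$\beta g^{\mathrm T}Hw=-\beta\|g\|^2-2g^{\mathrm T}s_N=\beta\|g\|^2-2g^{\mathrm T}w. \tag{7}$$

Adding $s_N^{\mathrm T}Hw=-g^{\mathrm T}w$ gives

$$\|w\|_H^2=\beta\|g\|^2-3g^{\mathrm T}w. \tag{8}$$

(i) By Eq. (6) and then Eq. (8),

$$\begin{aligned}
\frac12\frac{\mathrm d}{\mathrm dt}\|p\|^2
&=t\left[\beta^2\|g\|^2-3t\beta\,g^{\mathrm T}w+2t^2\|w\|^2\right]\\
&=t\left[(1-t)\beta^2\|g\|^2+t\beta\|w\|_H^2+2t^2\|w\|^2\right].
\end{aligned} \tag{9}$$

(ii) Since $s_N-p=(1-t)(s_N+tw)$, we have $-\nabla m(p)=H(s_N-p)=(1-t)(tHw-g)$. Taking the inner product with $p'$ and then using Eq. (7),

$$\begin{aligned}
-\frac{\mathrm d}{\mathrm dt}m(p)
&=(1-t)\left[\beta\|g\|^2-t\left(\beta g^{\mathrm T}Hw+2g^{\mathrm T}w\right)+2t^2\|w\|_H^2\right]\\
&=(1-t)\left[(1-t)\beta\|g\|^2+2t^2\|w\|_H^2\right].
\end{aligned} \tag{10}$$

The final expressions in Eqs. (9) and (10) are positive for $0<t<1$, because $\beta>0$ and $g\neq0$. □

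Suppose that $0<\delta_c<\|s_N\|$. By (i) and continuity, the path meets the trust region boundary exactly once. By (ii), this point minimizes the model over the portion of the path within the trust region. These are the two facts on which the step selection rule of [5] rests.

The computation also shows what Eq. (4) accomplishes. For an arbitrary $\beta>0$, put $\varepsilon:=-2g^{\mathrm T}s_N-\beta^2g^{\mathrm T}Hg$. The right-hand sides of Eqs. (7) and (8) then acquire the term $-\varepsilon$, so the final brackets in Eqs. (9) and (10) acquire the terms $t\beta\varepsilon$ and $t\varepsilon$, respectively. McCartin's value of $\beta$ is the one that makes these terms vanish. For any smaller positive $\beta$ they are nonnegative, and (i) and (ii) remain true. This agrees with the argument of [5], which requires only an upper bound on $\beta$ in its product-of-roots step.

## 5. The Dennis–Schnabel example

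As an illustration, take $f(x_1,x_2)=x_1^4+x_1^2+x_2^2$ at $x_c=[1,1]^{\mathrm T}$, an example from [2] that is also treated in [5]. Then

$$g=\begin{bmatrix}6\\2\end{bmatrix},\qquad H=\begin{bmatrix}14&0\\0&2\end{bmatrix},\qquad s_N=\begin{bmatrix}-3/7\\-1\end{bmatrix},\qquad \beta=\frac1{\sqrt{56}},\qquad w\approx\begin{bmatrix}0.37321\\-0.73274\end{bmatrix}. \tag{11}$$

The integrals over $[0,1]$ of the final expressions in Eqs. (9) and (10) are

$$\tfrac16\beta^2\|g\|^2+\tfrac13\beta\|w\|_H^2+\tfrac12\|w\|^2\approx0.11905+0.13469+0.33810=0.59184, \tag{12}$$

$$\tfrac13\beta\|g\|^2+\tfrac16\|w\|_H^2\approx1.78174+0.50397=2.28571. \tag{13}$$

These match the directly computed values $\frac12\|s_N\|^2=29/49$ and $m(0)-m(s_N)=16/7$.

## 6. Conclusion

For a nonzero gradient and an SPD model Hessian, both monotonicity properties of McCartin's interpolant have been read off from two identities, Eqs. (9) and (10). Their derivation uses only the Newton equation and the definition of $\beta$. The curve, the choice of $\beta$ and the theorem are due to McCartin [5]. The contribution of this paper is the sum-of-squares proof.
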